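# On the Global Stability of Persistently Resetting Learning Integrators: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global stability theorem of Abdelgalil and Poveda for model-free optimization with persistently resetting learning integrators (PRLIs). The difference between the integrator state and its nominal value is conserved during flows and set to zero by every jump. Together with an elementary comparison lemma, this proves the theorem and gives a formula for the stable set. The hypotheses, the stability notion and the bounding box are those of the original. One clause must be corrected: the stable set is a graph over the timer interval, and the printed claim that it is a product with that interval is false. The same argument covers input-to-state stable optimization schemes and fast dynamic plants.

**Key words:** Hybrid systems, Extremum seeking, Input-to-state stability, Optimization.

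## 1 Introduction

Many plants must be driven to an optimal operating point using only measurements of a cost. Extremum seeking does this by probing the plant and estimating a gradient from the response. Its analysis by averaging [1], Lie-bracket approximation [2] or sampled-data methods [3] typically gives local or semi-global guarantees.

Abdelgalil and Poveda [4] obtained global guarantees by holding the optimizer fixed while an integrator accumulates a gradient estimate, and resetting the integrator at each update. Their main theorem [4, Thm. 3.5] transfers uniform global asymptotic stability (UGAS) from a target system to the resulting hybrid system. Two companion results derive stability of the target system from input-to-state stability (ISS) of the optimizer [4, Thm. 3.8] and treat dynamic plants [4, Thm. 5.1]. Their proofs, the only ones we know of, use a case analysis of solutions, ω-limit sets, and the recurrence theory of well-posed hybrid systems [5]. The dynamic case also uses hybrid singular perturbation theory [6].

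We replace these tools by one change of variable and one compactness lemma. Theorems 3.1, 3.4 and 5.2 below correspond to the three results, and no statement of [4] is used in proving them. The static theorems rely on no external stability theorem.

Our statements depart from [4] in one respect. There, the stable set is written as $\mathcal A\times[0,1]$, where $[0,1]$ is the range of the timer. Proposition 3.2 shows that such a set cannot be stable even for a positive quadratic cost, so the literal statement has no proof. We exhibit instead a compact UGAS set inside the same bounding box.

The ingredients are classical. The change of variable is the usual substitution of averaging theory [7, Ch. 10], which is exact here. Lemma 2.1 is a one-sided form of the standard comparison of size functions [8, Prop. 2.6]. The passage from an ultimate bound to a stable set is known in other settings [9–11]. We carry it out with the supremum construction of converse Lyapunov theory [12] and a maximal robustly invariant set [13]. The energy argument in Section 4 goes back to Zavriev and Kostyuk [14]; see [8,15] for ISS of gradient descent.

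Section 2 fixes the notation. Section 3 proves the main theorem and its ISS companion. Section 4 verifies ISS for the three schemes of [4], Section 5 treats dynamic plants, and Section 6 concludes.

## 2 Notation, Definitions, and Preliminaries

### 2.1 Notation

We write $\mathbb B$ for the closed Euclidean unit ball, $|x|_{\mathcal A}$ for the distance from $x$ to a nonempty compact set $\mathcal A$, and $s_+=\max\{s,0\}$. A *gauge* is a nondecreasing function $\sigma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\sigma(r)\to0$ as $r\to0^+$. In particular, $\sigma(0)=0$. As in [4], $\beta\in\mathcal{KL}$ means that each $\beta(\cdot,s)$ is a gauge and each $\beta(r,\cdot)$ is nonincreasing with limit zero.

### 2.2 Stability Notions for Hybrid Systems

Solutions $\xi(t,j)$ are indexed by the flow time $t$ and the number of jumps $j$, as in [11]. A compact set $\mathcal M$ is *UGAS* if there is $\beta\in\mathcal{KL}$ such that every solution satisfies
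$$|\xi(t,j)|_{\mathcal M}\le\beta(|\xi(0,0)|_{\mathcal M},\,t+j)$$
on its domain.

For a system with a parameter $\varepsilon$, the set is *semi-globally practically asymptotically stable (SGPAS)* if some $\beta\in\mathcal{KL}$ has the following property. For each $\kappa>0$ and each compact set of initial states, the bound holds with $\kappa$ added on the right for all sufficiently small $\varepsilon>0$.

### 2.3 A Comparison Lemma

**Lemma 2.1.** *Let $U$ and $V$ be continuous nonnegative functions on a closed subset of a Euclidean space. Suppose that $V$ has compact sublevel sets and a nonempty zero set, on which $U$ vanishes. Then $U\le\sigma\circ V$ for some gauge $\sigma$.*

**Proof.** Put $\sigma(r)=\max\{U(x):V(x)\le r\}$, which is finite and nondecreasing. For $c>0$, the nested compact sets $\{V\le r,\ U\ge c\}$, $r>0$, have empty intersection. One of them is therefore empty, and $\sigma(r)<c$ for that $r$. ∎

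When the lemma is applied twice, $\sigma$ denotes the maximum of the two gauges.

## 3 Stability Analysis: Static Maps

Let $\phi:\mathbb R^n\to\mathbb R$ be a continuously differentiable cost. Consider an optimization scheme $\eta^+=g(\eta,\nabla\phi(h(\eta)))$ on $\mathbb R^{n+m}$, with $g$ and $h$ continuous. Fix $a>0$ and a continuous probing signal $v:[0,1]\to\mathbb R^n$ with
$$\int_0^1v\,d\tau=0,\qquad\int_0^1vv^\top d\tau=I,\tag{1}$$
and let $M_v=\max_\tau\|v(\tau)\|$.

The algorithm of [4] is the hybrid system $\mathcal H$ with state $\xi=(\eta,p,\tau)\in\mathbb R^{n+m}\times\mathbb R^n\times[0,1]$ and dynamics
$$\begin{aligned}
\tau\in[0,1]:&\quad\dot\eta=0,\quad\dot p=\phi(h(\eta)+av(\tau))\,v(\tau),\quad\dot\tau=1,\\
\tau=1:&\quad\eta^+=g(\eta,p/a),\quad p^+=0,\quad\tau^+=0.
\end{aligned}$$
The *target system* $\bar{\mathcal H}$ has state $(\eta,\tau)$ and the same timer. It holds $\eta$ constant during flows and jumps by
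$$\eta^+=T(\eta):=g\big(\eta,\bar\Phi_a(h(\eta))\big),\qquad\bar\Phi_a(u):=\frac1a\int_0^1\phi(u+av(\tau))\,v(\tau)\,d\tau.$$
In both systems $\tau(t,j)=\tau(0,0)+t-j\le1$, and hence
$$j\ge(t+j-1)/2.\tag{2}$$

### 3.1 A Conserved Quantity: The Main Idea

Define the nominal integrator state and the deviation from it by
$$P(\eta,\tau):=\int_0^\tau\phi(h(\eta)+av(s))\,v(s)\,ds,\qquad q:=p-P(\eta,\tau).$$
The map $P$ is continuous, with $P(\eta,0)=0$ and $P(\eta,1)=a\bar\Phi_a(h(\eta))$. Apart from the timer, $\mathcal H$ therefore reads
$$\begin{aligned}
\text{flows:}&\quad\dot\eta=0,\quad\dot q=0,\\
\text{jumps:}&\quad\eta^+=S(\eta,q):=g\big(\eta,\bar\Phi_a(h(\eta))+q/a\big),\quad q^+=0.
\end{aligned}\tag{3}$$
Let $\eta_j$ be the value of $\eta$ after $j$ jumps, and let $q_0$ be the initial value of $q$. Since $S(\cdot,0)=T$,
$$\eta_1=S(\eta_0,q_0),\qquad\eta_j=T^{j-1}(\eta_1)\ \text{ and }\ q(t,j)=0\quad(j\ge1).\tag{4}$$
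Every flow can be continued until $\tau=1$, where a jump is allowed, so maximal solutions are complete.

### 3.2 The Main Theorem

**Theorem 3.1.** *Let $\bar{\mathcal A}$ be compact, and suppose that $\bar{\mathcal A}\times[0,1]$ is UGAS for $\bar{\mathcal H}$. Then the compact set*
$$\mathcal M:=\{(\eta,P(\eta,\tau),\tau):\eta\in\bar{\mathcal A},\ \tau\in[0,1]\}\tag{5}$$
*is UGAS for $\mathcal H$, and*
$$\mathcal M\subseteq\bar{\mathcal A}\times\Big\{p:\|p\|\le\max_{\eta\in\bar{\mathcal A}}\ \max_{\tilde u\in M_v\mathbb B}M_v|\phi(h(\eta)+a\tilde u)|\Big\}\times[0,1].\tag{6}$$

**Proof.** Bounding the integrand of $P$ gives (6). The hypothesis, applied to the solution of $\bar{\mathcal H}$ from $(\eta,0)$, gives $\bar\beta\in\mathcal{KL}$ with
$$|T^j(\eta)|_{\bar{\mathcal A}}\le\bar\beta(|\eta|_{\bar{\mathcal A}},j)\quad\text{for all }\eta\text{ and }j\ge0.\tag{7}$$
In particular, $T(\bar{\mathcal A})\subseteq\bar{\mathcal A}$ and $r\le\bar\beta(r,0)$ for all $r\ge0$. Put
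$$V(\xi):=|\eta|_{\bar{\mathcal A}}+\|q\|,\qquad U(\xi):=V(\xi)+|S(\eta,q)|_{\bar{\mathcal A}}.$$
Both functions are continuous with zero set $\mathcal M$. The sublevel sets of $V$ are compact, because bounds on $\eta$ and $q$ bound $p=q+P(\eta,\tau)$. Two applications of Lemma 2.1 give
$$|\xi|_{\mathcal M}\le\sigma(V(\xi)),\qquad U(\xi)\le\sigma(|\xi|_{\mathcal M}).\tag{8}$$

Take a solution and let $r=|\xi(0,0)|_{\mathcal M}$. By (3), both $V(\xi(t,0))$ and $|\eta_1|_{\bar{\mathcal A}}$ are at most $U(\xi(0,0))\le\sigma(r)$. By (4) and (7), it follows that $V(\xi(t,j))\le\bar\beta(\sigma(r),(j-1)_+)$ for all $j\ge0$. Now (8) and (2) yield
$$|\xi(t,j)|_{\mathcal M}\le\sigma\Big(\bar\beta\big(\sigma(r),\tfrac12(t+j-3)_+\big)\Big).$$
The right side is a $\mathcal{KL}$ function of $(r,t+j)$. ∎

In [4, Thm. 3.5], the UGAS subset of the box (6) is claimed to have the form $\mathcal A\times[0,1]$. This is possible only in a degenerate case.

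**Proposition 3.2.** *If a compact set $\mathcal A\times[0,1]$ is UGAS for $\mathcal H$, then $P(\eta,\cdot)\equiv0$ for every $(\eta,p)\in\mathcal A$. In particular, no such set exists if $\phi>0$.*

**Proof.** A UGAS set is forward invariant, since $\beta(0,\cdot)=0$. Fix $(\eta,p)\in\mathcal A$ and $\tau\in[0,1]$. Flowing from $(\eta,p,0)$ for time $\tau$ shows that $(\eta,p+P(\eta,\tau))\in\mathcal A$. By induction, $(\eta,p+kP(\eta,\tau))\in\mathcal A$ for all $k\ge1$, so compactness forces $P(\eta,\tau)=0$. If $\phi>0$, differentiating in $\tau$ gives $v\equiv0$, contrary to (1). ∎

**Remark 3.3.** Take $n=1$, $\phi(u)=1+u^2/2$, $v(\tau)=\sqrt2\sin2\pi\tau$, $h(u)=u$ and $g(u,z)=u-z$. Then $\bar\Phi_a(u)=u$ and $T\equiv0$. All hypotheses of [4, Thm. 3.5] hold with $\bar{\mathcal A}=\{0\}$, but no compact set $\mathcal A\times[0,1]$ is UGAS.

The attractivity part of the product statement does follow from Theorem 3.1. If $\mathcal A$ is the projection of $\mathcal M$ onto $(\eta,p)$, then $\mathcal A\times[0,1]$ lies in the box (6) and contains $\mathcal M$, so it is uniformly globally attractive. In the degenerate case where $P$ vanishes on $\bar{\mathcal A}\times[0,1]$, it equals $\mathcal M$ and is UGAS. □

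### 3.3 From ISS to a Stable Set

Suppose now that $\nabla\phi$ is $L_\phi$-Lipschitz, with $L_\phi>0$. Then
$$|\phi(u+z)-\phi(u)-\langle\nabla\phi(u),z\rangle|\le\tfrac12L_\phi\|z\|^2.\tag{9}$$
Setting $z=av(\tau)$, multiplying the remainder by $v(\tau)/a$ and integrating with the help of (1), we obtain
$$\|\bar\Phi_a(u)-\nabla\phi(u)\|\le\bar e/2,\qquad\bar e:=M_v^3L_\phi a.\tag{10}$$

The perturbed scheme
$$\eta_{j+1}=g\big(\eta_j,\nabla\phi(h(\eta_j))+e_j\big)\tag{11}$$
is *ISS* with respect to a compact set $\mathcal A_d$ if there are $\beta_d\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ such that its solutions satisfy
$$|\eta_j|_{\mathcal A_d}\le\beta_d(|\eta_0|_{\mathcal A_d},j)+\alpha\big(\sup\nolimits_k\|e_k\|\big).$$
Call a solution of (11) *admissible* if $\|e_j\|\le\bar e$ for all $j$. By (10), every orbit of $T$ is admissible.

**Theorem 3.4.** *Let $\nabla\phi$ be $L_\phi$-Lipschitz and let (11) be ISS with respect to $\mathcal A_d$. For every $a>0$, there are $\bar\beta\in\mathcal{KL}$ and a compact set $\bar{\mathcal A}$ with*
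$$\mathcal A_d\subseteq\bar{\mathcal A}\subseteq\mathcal B:=\mathcal A_d+\alpha(M_v^3L_\phi a)\mathbb B$$
*such that every admissible solution satisfies*
$$|\eta_j|_{\bar{\mathcal A}}\le\bar\beta(|\eta_0|_{\bar{\mathcal A}},j).\tag{12}$$
*Consequently, $\bar{\mathcal A}\times[0,1]$ is UGAS for $\bar{\mathcal H}$, and the set (5) is UGAS for $\mathcal H$.*

**Proof.** Let $W_j(\eta)$ be the maximum of $|\eta_j|_{\mathcal B}$ over admissible solutions starting at $\eta$, and let $W=\sup_{j\ge0}W_j$. Each $W_j$ is continuous, as the maximum of a jointly continuous function over the compact set of inputs $(\bar e\mathbb B)^j$. ISS gives
$$0\le W_j(\eta)\le\beta_d(|\eta|_{\mathcal A_d},j).$$
Thus $W_j\to0$ uniformly on bounded sets, so $W$ is finite and continuous. Moreover, $W$ vanishes on $\mathcal A_d$ and $W\ge W_0=|\cdot|_{\mathcal B}$. Hence $W$ has compact sublevel sets, and $\bar{\mathcal A}:=\{W=0\}$ lies between $\mathcal A_d$ and $\mathcal B$.

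An admissible solution up to time $j$, followed by any admissible solution from $\eta_j$, is again admissible. Therefore
$$W(\eta_j)\le\sup_{k\ge j}W_k(\eta_0)\le\min\{W(\eta_0),\ \beta_d(|\eta_0|_{\mathcal A_d},j)\}.$$
Lemma 2.1 gives $|\eta|_{\bar{\mathcal A}}\le\sigma(W(\eta))$ and $W(\eta)\le\sigma(|\eta|_{\bar{\mathcal A}})$. Also $|\eta|_{\mathcal A_d}\le|\eta|_{\bar{\mathcal A}}+\alpha(\bar e)$. So (12) holds with the $\mathcal{KL}$ function
$$\bar\beta(r,s):=\sigma\big(\min\{\sigma(r),\ \beta_d(r+\alpha(\bar e),s)\}\big).$$
Applying (12) to the orbits of $T$ and using (2) proves UGAS for $\bar{\mathcal H}$. Theorem 3.1 then applies to $\mathcal H$. ∎

## 4 Input-to-State Stability of the Optimization Schemes

We now verify the ISS hypothesis for the three schemes of [4]. Throughout, $\nabla\phi$ is $L_\phi$-Lipschitz, $0<\gamma L_\phi<2$, and $h(\eta)=u$.

### 4.1 Gradient Descent and the Heavy Ball Method

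Both methods are instances of
$$u^+=u-\gamma(\nabla\phi(u)+e)+\nu(u-w),\qquad w^+=u.\tag{13}$$

**Assumption 1.** There are $u^\star$ and $\mu_1,\mu_2\in\mathcal K_\infty$ such that, for all $u$,
$$\mu_1(\|u-u^\star\|)\le\phi(u)-\phi(u^\star),\qquad\mu_2(\phi(u)-\phi(u^\star))\le\|\nabla\phi(u)\|.$$

We use the standard ISS-Lyapunov criterion ([16, Lemma 3.5] with [7, Lemma 4.3]). Let $F$ be continuous, and let $E$ and $N$ be continuous, radially unbounded and positive definite about $x^\star$. If $E(F(x,e))-E(x)\le-c_1N(x)+c_2\|e\|^2$ for all $x,e$ and some $c_1,c_2>0$, then $x^+=F(x,e)$ is ISS with respect to $\{x^\star\}$.

**Proposition 4.1.** *Let Assumption 1 hold and let $0\le\nu<b:=1-\gamma L_\phi/2$. Then (13) is ISS with respect to $\{(u^\star,u^\star)\}$.*

**Proof.** Put $d=u-w$ and $c=(b-\nu)/(4\gamma)$, and define
$$E=\phi(u)-\phi(u^\star)+\tfrac b{2\gamma}\|d\|^2,\qquad N=\gamma^2\|\nabla\phi(u)\|^2+\|d\|^2.$$
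By Assumption 1, both are positive definite about $(u^\star,u^\star)$ and radially unbounded. We have $d^+=u^+-u$ and $\gamma\nabla\phi(u)=\nu d-d^+-\gamma e$. Hence (9) gives
$$\phi(u^+)-\phi(u)\le-\tfrac b\gamma\|d^+\|^2+\tfrac\nu\gamma\langle d,d^+\rangle-\langle e,d^+\rangle.$$
Using $2\langle d,d^+\rangle\le\|d\|^2+\|d^+\|^2$ and $-\langle e,d^+\rangle\le c\|d^+\|^2+\|e\|^2/(4c)$, we get
$$E^+-E\le-c(\|d\|^2+\|d^+\|^2)+\|e\|^2/(4c).$$
Since $\nu<1$, the formula for $\gamma\nabla\phi(u)$ also gives $N\le4(\|d\|^2+\|d^+\|^2+\gamma^2\|e\|^2)$. The criterion thus holds with $c_1=c/4$ and $c_2=c\gamma^2+1/(4c)$. ∎

Taking $\nu=0$ and $w_0=u_0$ gives ISS of gradient descent. The heavy ball conditions in [4] are $0<\gamma<2/(2+L_\phi)$ and $0<\nu<\sqrt{4\gamma(b-\gamma)}$. They are covered because $4\gamma(b-\gamma)\le b^2$.

### 4.2 Projected Gradient Descent

**Assumption 2.** The cost $\phi$ is $\mu_\phi$-strongly convex, and the feasible set $\mathcal U$ is nonempty, closed and convex.

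**Proposition 4.2.** *Under Assumption 2, the scheme $u^+=\mathcal P_{\mathcal U}(u-\gamma(\nabla\phi(u)+e))$ is ISS with respect to the minimizer $u^\sharp$ of $\phi$ on $\mathcal U$.*

**Proof.** The map $u\mapsto u-\gamma\nabla\phi(u)$ has Lipschitz constant $\lambda=\max\{|1-\gamma\mu_\phi|,|1-\gamma L_\phi|\}<1$ [17, Prop. 6.1.8]. The projection $\mathcal P_{\mathcal U}$ is nonexpansive, and $u^\sharp$ is a fixed point of the scheme when $e=0$. Hence $\|u^+-u^\sharp\|\le\lambda\|u-u^\sharp\|+\gamma\|e\|$, and
$$\|u_j-u^\sharp\|\le\lambda^j\|u_0-u^\sharp\|+\tfrac\gamma{1-\lambda}\sup\nolimits_k\|e_k\|.\qquad∎$$

## 5 Interconnections with Dynamic Plants

Let the cost now be measured through a plant $\varepsilon\dot\theta=f(\theta,u)$, $y=\psi(\theta,u)$.

**Assumption 3.** The map $f$ is locally Lipschitz and $\psi$ is $\mathcal C^1$. There is a $\mathcal C^1$ map $\chi$ such that, for each constant $u$, the point $\chi(u)$ is a UGAS equilibrium of $\dot\theta=f(\theta,u)$.

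Set $\phi(u)=\psi(\chi(u),u)$. The interconnection $\hat{\mathcal H}_\varepsilon$ is obtained from $\mathcal H$ by driving the plant with $u=h(\eta)+av(\tau)$ and using $\dot p=y\,v(\tau)$ and $\theta^+=\theta$. As in [4], flows and jumps are restricted to $(\eta,p)\in K$ and $\theta\in\Theta$, so solutions need not be complete. Here $K$ and $\Theta$ may be any nonempty compact sets.

The only change in (3) is that $q$ now drifts:
$$\dot q=\big(\psi(\theta,u)-\phi(u)\big)v(\tau).$$
Let $\delta(\varepsilon)$ be the supremum of $\int\|\dot q\|\,dt$ over all compact intervals of flow of all solutions. We bound it by the classical device of freezing the input.

**Lemma 5.1.** *Under Assumption 3, $\delta(\varepsilon)\to0$ as $\varepsilon\to0^+$.*

**Proof.** Take $\varepsilon_k\to0$ and, for each $k$, an interval of flow of $\hat{\mathcal H}_{\varepsilon_k}$, parametrized by $\tau\in[b_k,c_k]\subseteq[0,1]$. It suffices to show that the integrals tend to zero along a subsequence. We may assume that $b_k\to b$, that $c_k\to c$, and that the constant values of $\eta$ converge. The inputs $u_k(\cdot)$ then converge uniformly on $[0,1]$ to a continuous $u(\cdot)$.

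Fix $\tau\in(b,c)$ and $s>0$. For large $k$, the window $I_k=[\tau-\varepsilon_ks,\tau]$ lies in $[b_k,c_k]$. On $I_k$, compare $\theta_k$ with the plant solution that has the same initial value and the constant input $u(\tau)$. Let $\beta_\tau$ be the $\mathcal{KL}$ bound for this input, and put $R=\max_{\theta\in\Theta}\|\theta-\chi(u(\tau))\|$. Both solutions and both inputs stay in a compact set independent of $k$, on which $f$ has a Lipschitz constant $\ell$. Grönwall's inequality gives
$$\|\theta_k(\tau)-\chi(u(\tau))\|\le\beta_\tau(R,s)+\exp(\ell s)\max_{\tau'\in I_k}\|u_k(\tau')-u(\tau)\|.$$
Letting $k\to\infty$ and then $s\to\infty$ shows that $\theta_k(\tau)\to\chi(u(\tau))$, so $\dot q_k(\tau)\to0$.

The functions $\|\dot q_k\|$, extended by zero to $[0,1]$, are uniformly bounded and tend to zero except possibly at $b$ and $c$. Dominated convergence finishes the proof. ∎

The oracle error (10) uses only half of the allowance $\bar e$. The other half absorbs the drift.

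**Theorem 5.2.** *Let Assumption 3 and the hypotheses of Theorem 3.4 hold. The latter hold, in particular, for each scheme of Section 4. Let $\mathcal M$ be the resulting set (5), and suppose that $\mathcal M\subseteq K\times[0,1]$. Then $\mathcal M\times\Theta$ is SGPAS for $\hat{\mathcal H}_\varepsilon$.*

**Proof.** Since $\theta$ stays in $\Theta$, it suffices to bound $|\xi|_{\mathcal M}$. Take $U,V,\sigma$ from (8) and $\bar\beta$ from (12). Let $r=|\xi(0,0)|_{\mathcal M}$, and let $\varepsilon$ be so small that $\delta:=\delta(\varepsilon)\le a\bar e/2$.

Before the first jump, $(\eta,q)$ is the pair associated with $\xi(0,0)$ after shifting $p$ by at most $\delta$. As $U$ depends only on $(\eta,q)$, both $V(\xi(t,0))$ and $|\eta_1|_{\bar{\mathcal A}}$ are at most $\sigma(r+\delta)$.

After the first jump, $\|q\|\le\delta$. By (3) and (10), every later update has gradient error at most $\bar e/2+\delta/a\le\bar e$, so (12) applies to $\eta_1,\eta_2,\dots$ With $s=\frac12(t+j-3)_+$, we obtain
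$$\begin{aligned}
|\xi(t,j)|_{\mathcal M}&\le\sigma\big(\bar\beta(\sigma(r+\delta),s)+\delta\big)\\
&\le\sigma\big(2\bar\beta(\sigma(2r),s)\big)+\sigma\big(2\bar\beta(\sigma(2\delta),0)+2\delta\big).
\end{aligned}$$
The second line uses twice that $\omega(x+y)\le\omega(2x)+\omega(2y)$ for any gauge $\omega$. Its first term is a $\mathcal{KL}$ function of $(r,t+j)$ independent of $\varepsilon$. Its second term tends to zero with $\varepsilon$ by Lemma 5.1. ∎

**Remark 5.3.** The product $\mathcal A\times[0,1]\times\Theta$ in [4, Thm. 5.1] needs the same correction as in the static case. Attach the plant $\varepsilon\dot\theta=u-\theta$, $y=1+u^2/2$ to the example of Remark 3.3. Then $\xi$ obeys $\mathcal H$ for every $\varepsilon$. For sufficiently large balls $K$ and $\Theta$, letting $\kappa\to0$ in the SGPAS bound would give the invariance under flows that was ruled out in the proof of Proposition 3.2. □

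## 6 Conclusion

In the variable $q=p-P(\eta,\tau)$, a PRLI scheme coincides with its target iteration after one jump. This gives the global stability theorem of [4] directly, with the original bounding box and a corrected, explicit stable set. A fast plant only adds a small drift to $q$, which the optimizer treats as a further gradient error.

## References

[1] M. Krstić, H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, Automatica 36 (2000) 595–601.

[2] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, K. H. Johansson, Lie bracket approximation of extremum seeking systems, Automatica 49 (2013) 1538–1552.

[3] S. Z. Khong, D. Nešić, Y. Tan, C. Manzie, Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems, Automatica 49 (2013) 2720–2733.

[4] M. Abdelgalil, J. I. Poveda, On persistently resetting learning integrators: A framework for model-free feedback optimization, arXiv:2503.10006 (2025). All numbering and comments refer to the arXiv text; we have not seen the journal version.

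[5] A. Subbaraman, A. R. Teel, On the equivalence between global recurrence and the existence of a smooth Lyapunov function for hybrid systems, Systems & Control Letters 88 (2016) 54–61.

[6] W. Wang, A. R. Teel, D. Nešić, Analysis for a class of singularly perturbed hybrid systems via averaging, Automatica 48 (2012) 1057–1068.

[7] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

[8] E. D. Sontag, Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning, Systems & Control Letters 161 (2022) 105138.

[9] E. D. Sontag, Y. Wang, New characterizations of input-to-state stability, IEEE Transactions on Automatic Control 41 (1996) 1283–1294.

[10] A. Mironchenko, Criteria for input-to-state practical stability, arXiv:1710.10452 (2017).

[11] R. Goebel, R. G. Sanfelice, A. R. Teel, Hybrid Dynamical Systems: Modeling, Stability, and Robustness, Princeton University Press, 2012.

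[12] N. P. Bhatia, G. P. Szegő, Stability Theory of Dynamical Systems, Springer, 1970.

[13] F. Blanchini, Set invariance in control, Automatica 35 (1999) 1747–1767.

[14] S. K. Zavriev, F. V. Kostyuk, Heavy-ball method in nonconvex optimization problems, Computational Mathematics and Modeling 4 (1993) 336–341.

[15] L. Cui, Z.-P. Jiang, E. D. Sontag, R. D. Braatz, Perturbed gradient descent algorithms are small-disturbance input-to-state stable, arXiv:2507.02131 (2025).

[16] Z.-P. Jiang, Y. Wang, Input-to-state stability for discrete-time nonlinear systems, Automatica 37 (2001) 857–869.

[17] D. P. Bertsekas, Convex Optimization Algorithms, Athena Scientific, 2015.
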